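# Where PAC-Bayesian Margin Bounds Break Down for Dense Classifiers with Indefinite Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayesian compression bound of Graepel, Herbrich and Shawe-Taylor controls the prediction error of a kernel classifier by the description length of its coefficient vector. It holds for arbitrary kernels but is void if no coefficient vanishes. We determine how far a margin can make up for the lack of sparsity.

Let the kernel and the coefficients be bounded by one in absolute value, and require margin $\gamma=m^a$ on all $m$ training examples, where $0<a<1/2$ is fixed and $m$ is large. We construct a symmetric indefinite kernel and a prior such that, on most training samples, a coefficient vector of description length $O(\gamma^2\log m)$ attains this margin and has prediction error at least $1-m^{-2}$.

The construction is optimal up to a factor depending on $a$. For every kernel bounded by one, the same margin and a description length below a small multiple of $\gamma^2\log m$ guarantee polynomially small prediction error. For positive semidefinite kernels no such breakdown occurs.

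## 1. Introduction

Sample compression bounds treat the training examples that a classifier does not use as a test sample (Littlestone and Warmuth, 1986). Graepel et al. (2005) combined this idea with a prior $\mathbf P_{\mathsf A}$ over the coefficients of a kernel expansion $\sum_i\alpha_ik(x_i,\cdot)$. By their Theorem 5, with probability at least $1-\delta$ every expansion without training errors has prediction error at most

$$\frac{\kappa(\boldsymbol\alpha)}{m-\|\boldsymbol\alpha\|_0},\qquad \kappa(\boldsymbol\alpha):=\log\frac1{\mathbf P_{\mathsf A}(\boldsymbol\alpha)}+\log\frac1\delta. \tag{1}$$

In contrast to margin bounds in a fixed feature space (Langford and Shawe-Taylor, 2003), this result needs neither a symmetric nor a positive semidefinite kernel. Its authors asked what can be proved for dense coefficient vectors.

Some further assumption is necessary, because a dense expansion can memorize each example through the diagonal of the kernel. A natural one is a margin $\gamma$ that is large compared with any single term. Suppose from now on that $|k|\le1$ and $|\alpha_i|\le1$. Two established methods then apply.

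The first samples terms from the expansion (Schapire et al., 1998; for general similarity functions see Balcan et al., 2008, and Germain et al., 2011). It measures the margin relative to $\|\boldsymbol\alpha\|_1$, so it needs $\gamma\gg\sqrt m$ when all coefficients are of order one.

The second is stability, which goes back to the analysis of such expansions by Devroye and Wagner (1979). For fixed $\boldsymbol\alpha$ the ramp loss is $2/\gamma$-uniformly stable in the sense of Bousquet and Elisseeff (2002). The bound of Nguyen-Cung and Nguyen (2026), which is optimal for general stable algorithms (Dewasurendra, 2026), gives prediction error $O(\kappa/\gamma+\sqrt{\kappa/m})$. This is informative only up to $\kappa$ of order $\gamma$.

For a fixed hypothesis space, on the other hand, every $\kappa=o(m)$ is informative. One might hope for the same here once $\gamma$ is large. We show that this hope fails and locate the point of failure: for $\gamma=m^a$ with fixed $0<a<1/2$, it is

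$$\kappa=\Theta_a(\gamma^2\log m).$$

In Section 3 we construct classifiers of this description length that have margin $\gamma$ and misclassify almost every test example. The kernel has zero diagonal, so even the leave-one-out margins are at least $\gamma$. In Section 4 we prove that no construction can improve on this by more than a constant factor. In Section 5 we show that the rate in (1) survives up to a few logarithmic factors below the threshold, and that the kernel in Section 3 has to be indefinite.

## 2. The Learning Task and Notation

A training sample $\boldsymbol z=((x_1,y_1),\dots,(x_m,y_m))$ is drawn IID from a measure $\mathbf P_{\mathsf Z}$ on $\mathcal X\times\{-1,+1\}$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $[n]:=\{1,\dots,n\}$.

**Definition 1 (Kernel expansion).** A *kernel* is any measurable function $k:\mathcal X\times\mathcal X\to[-1,1]$. For $\boldsymbol\alpha\in\mathbb R^m$ we put

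$$f_{\boldsymbol\alpha,\boldsymbol z}(t):=\sum_{i=1}^m\alpha_ik(x_i,t).$$

**Definition 2 (Margin and prediction error).** We write

$$\operatorname{mar}(\boldsymbol\alpha,\boldsymbol z):=\min_i y_if_{\boldsymbol\alpha,\boldsymbol z}(x_i),\qquad R(\boldsymbol\alpha,\boldsymbol z):=\mathbf P_{\mathsf{XY}}\big(\mathsf Yf_{\boldsymbol\alpha,\boldsymbol z}(\mathsf X)\le0\big).$$

Ties count as errors. Our lower bound makes no use of this convention.

**Definition 3 (Description length).** Given a prior on a countable subset of $\mathbb R^m$ and $\delta\in(0,1)$, we call $\kappa(\boldsymbol\alpha)$ in (1) the *description length* of $\boldsymbol\alpha$.

Theorems 2 and 3 allow some large coefficients. Let $\mathcal B_d$ be the set of vectors in $\mathbb R^m$ with at most $d$ entries of absolute value greater than one. The kernel, the prior, $d$ and $\gamma$ are always fixed before the sample is drawn.

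## 3. Dense Classifiers That Overfit

**Theorem 1 (Overfitting with a short description).** *There is an absolute constant $C$ with the following property. Let $\gamma\ge2$, $m\ge2$ and $\ell:=\lceil 3\log m/(2\log\gamma)\rceil$, and suppose $m\ge C\ell^2\gamma^2$. Then there are a finite input space, a measure $\mathbf P_{\mathsf Z}$ and a symmetric kernel with zero diagonal such that:*

1. *For some fixed set $A\subset[\frac13,1]^m$ with $\log|A|\le C\ell^2\gamma^2\log m$, with probability at least $4/5$ there is an $\boldsymbol\alpha\in A$ with*
$$\operatorname{mar}(\boldsymbol\alpha,\boldsymbol z)\ge\gamma\quad\text{and}\quad R(\boldsymbol\alpha,\boldsymbol z)\ge1-m^{-2}. \tag{2}$$
2. *If $m$ is even, the single vector $\boldsymbol\alpha=(1,\dots,1)$ satisfies (2) with probability at least $m^{-C\ell^2\gamma^2}$.*

The inputs will be nearly orthogonal vectors. If $\sum_i\alpha_ix_i=0$, then each training input can be read off from the others, since $\alpha_jx_j=-\sum_{i\ne j}\alpha_ix_i$. The expansion can therefore recognize training inputs without using the diagonal. The cost of arranging this identity is governed by the dimension of the vectors, which can be far smaller than $m$.

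### 3.1. A Kernel from a Code

Let $q$ be the power of two with $256\ell^2\gamma^2\le q<512\ell^2\gamma^2$. For $C$ large enough we have

$$\ell\ge3,\qquad q^\ell\ge\gamma^{2\ell}\ge m^3,\qquad 10^4q\le m.$$

Let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. The input space is a dual BCH code, namely the set $\mathcal X\subset\{-1,+1\}^q$ of all vectors

$$\pm\big((-1)^{\operatorname{Tr}p(u)}\big)_{u\in\mathbb F_q},\qquad p(u)=c_1u+c_2u^3+\dots+c_\ell u^{2\ell-1},\quad c_j\in\mathbb F_q.$$

Two different polynomials of this form differ by a polynomial of odd degree. By Weil's bound, Theorem 5 in Appendix A, their vectors have inner product at most $(2\ell-2)\sqrt q<q$ in absolute value. Hence $|\mathcal X|=2q^\ell$ and

$$|\langle x,t\rangle|\le(2\ell-2)\sqrt q\qquad\text{for }x,t\in\mathcal X,\ t\ne\pm x. \tag{3}$$

The inputs are uniform on $\mathcal X$ and all labels are $+1$.

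The coordinates of a random input are four-wise independent uniform signs (Alon et al., 1986). To check this, note that products of an odd number of coordinates have mean zero because of the global sign. A product over two or four distinct $u_i$ has mean zero unless $\sum u_i=\sum u_i^3=0$. For two elements the first sum is non-zero. For four elements with sum zero, the second sum is $(u_1+u_2)(u_1+u_3)(u_2+u_3)\ne0$.

We define $k(x,t):=0$ for $t=\pm x$, and otherwise

$$k(x,t):=-\frac{\langle x,t\rangle+q/(6m)}{2\ell\sqrt q}.$$

This kernel is symmetric, and $|k|\le1$ by (3).

**Lemma 1 (Balanced expansions overfit).** *Let $\boldsymbol\alpha\in[\frac13,1]^m$ and $w:=\sum_i\alpha_ix_i$. If $\|w\|_\infty\le1/24$ and no two training inputs are opposite, then (2) holds.*

*Proof.* For any $t$ such that $-t$ is not a training input,

$$2\ell\sqrt q\,f_{\boldsymbol\alpha,\boldsymbol z}(t)=-\langle w,t\rangle+q\sum_{i:x_i=t}\alpha_i-\frac q{6m}\sum_{i:x_i\ne t}\alpha_i,$$

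and $|\langle w,t\rangle|\le q/24$. If $t$ is a training input, the right side is at least $q(-\frac1{24}+\frac13-\frac16)=q/8$. The margin is therefore at least $\sqrt q/(16\ell)\ge\gamma$.

If neither $t$ nor $-t$ is a training input, the right side is at most $q(\frac1{24}-\frac1{18})<0$. These points have probability at least $1-m/q^\ell\ge1-m^{-2}$. □

### 3.2. Balancing the Training Sample

We balance the sample with coefficients that are constant on $O(q)$ blocks. The required representation with bounded coefficients is of Kashin type (see Lyubarskii and Vershynin, 2010).

*Proof of Theorem 1, part 1.* Let $B:=10^4q$ and $\nu:=\lfloor m/B\rfloor$, so that $m\le2B\nu$ and $\sqrt{Bq}=B/100$. Fix disjoint sets $I_1,\dots,I_B\subset[m]$ of size $\nu$, and put

$$u_b:=\nu^{-1/2}\sum_{i\in I_b}x_i,\qquad v:=\sum_{i=1}^mx_i.$$

For a unit vector $\theta$, four-wise independence shows that $\langle u_b,\theta\rangle$ has second moment one and fourth moment at most three. By Hölder's inequality, $\mathbf E|\langle u_b,\theta\rangle|\ge1/\sqrt3$. The non-negative variable

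$$\Phi:=\sup_{\|\theta\|\le1}\sum_{b=1}^B\big(\mathbf E|\langle u_b,\theta\rangle|-|\langle u_b,\theta\rangle|\big)$$

has mean at most $2\sqrt{Bq}$ by Theorem 6 in Appendix A. Also $\mathbf E\|v\|^2=mq$. By Markov's inequality, with probability at least $0.9$ both $\Phi\le40\sqrt{Bq}$ and $\|v\|^2\le20mq$. In that case every unit vector $\theta$ satisfies

$$\sum_b|\langle u_b,\theta\rangle|\ge\Big(\frac1{\sqrt3}-0.4\Big)B>0.13B\ge\frac{2\|v\|}{\sqrt\nu}.$$

The left side is the support function of the compact convex set $\{\sum_b\beta_bu_b:\beta\in[-1,1]^B\}$. This set therefore contains $-2v/\sqrt\nu$. Take a corresponding $\beta$ and set

$$\alpha_i:=(2+\beta_b)/3\ \text{ for }i\in I_b,\qquad \alpha_i:=2/3\ \text{ for all other }i. \tag{4}$$

Then $\sum_i\alpha_ix_i=0$. Rounding each $\beta_b$ to the nearest multiple of $1/(4m)$ changes each $\alpha_i$ by at most $1/(24m)$, so afterwards $\|w\|_\infty\le1/24$.

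Let $A$ be the set of all vectors (4) with $\beta\in[-1,1]^B$ on this grid. It does not depend on the sample, and $\log|A|=B\log(8m+1)=O(\ell^2\gamma^2\log m)$. An opposite pair of inputs occurs with probability at most $\binom m2/(2q^\ell)\le1/(4m)$. Lemma 1 completes the proof. □

*Proof of Theorem 1, part 2.* Let $p_m:=\mathbf P(x_1+\dots+x_m=0)$. Since the input distribution is symmetric, $p_m$ is the probability that two independent sums of $m/2$ inputs coincide. Such a sum takes at most $m^q$ values, so $p_m\ge m^{-q}$ by the Cauchy–Schwarz inequality.

We must exclude opposite pairs within this small event. The characteristic function $\varphi$ of an input is real, and $p_m$ is the average of $\varphi^m$ over $[0,2\pi]^q$. Since $m$ is even, Jensen's inequality gives

$$p_{m-2}\le p_m^{1-2/m}\le m^{2q/m}p_m\le mp_m.$$

The probability that the sum vanishes and some pair is opposite is thus at most

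$$\binom m2\frac{p_{m-2}}{2q^\ell}\le\frac{p_m}4.$$

Lemma 1 applies with probability at least $\frac34m^{-q}$. □

*Remark 1.* The constant labels are a convenience. Replacing $k(x,t)$ by $y(t)k(x,t)$ gives the same result for any labeling function $y$, at the cost of the symmetry of the kernel.

*Remark 2.* Under the uniform prior on $A$, every posterior has KL divergence at most $\log|A|$. Part 1 therefore also limits PAC-Bayesian bounds for averages over subsets or posteriors, since these include point masses.

## 4. No Overfitting Below the Threshold

We now show that the cost $\gamma^2\log m$ is unavoidable when $\gamma=m^a$, including its logarithm.

**Theorem 2 (Tail bound for dense expansions).** *There is an absolute constant $\rho_0$ with the following property. Let $\gamma\ge16$ and $\rho:=(m-d)/\gamma^2\ge\rho_0$. For any kernel, any measure $\mathbf P_{\mathsf Z}$ and any fixed $\boldsymbol\alpha\in\mathcal B_d$,*

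$$\mathbf P_{\mathsf Z^m}\Big(\operatorname{mar}(\boldsymbol\alpha,\boldsymbol z)\ge\gamma\ \wedge\ R(\boldsymbol\alpha,\boldsymbol z)\ge4\rho^{-1/64}\Big)\le\rho^{-c\gamma^2},\qquad c:=2^{-16}.$$

The proof shows that any overfitting must resemble that of Section 3. Apart from much less likely events, it confines on the order of $\gamma^2$ linearly independent statistics of the sample to intervals far shorter than their natural range. Each of them costs a power of $\rho$.

### 4.1. From Samples to Sign Vectors

Let $n:=m-d$, and order the positions so that $|\alpha_i|\le1$ for $i\le n$. Independently draw two examples $z_i^+,z_i^-$ for each $i\le n$ and one example for each remaining position. A vector $\sigma\in\{-1,+1\}^n$ selects the training sample $\boldsymbol z^\sigma$ that has $z_i^{\sigma_i}$ in position $i\le n$. The unselected examples form the ghost sample.

Define $F_j(\sigma):=y_j^+f_{\boldsymbol\alpha,\boldsymbol z^\sigma}(x_j^+)$ for $j\le n$. Each term $\alpha_ik(x_i^{\sigma_i},x_j^+)$ with $i\le n$ is affine in $\sigma_i$, with slope at most one in absolute value. Hence, for fixed examples,

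$$F_j(\sigma)=o_j+\langle a_j,\sigma\rangle,\qquad o_j\in\mathbb R,\quad a_j\in[-1,1]^n. \tag{5}$$

If $\operatorname{mar}(\boldsymbol\alpha,\boldsymbol z^\sigma)\ge\gamma$, then

$$F_j(\sigma)\ge\gamma\quad\text{whenever }\sigma_j=+1. \tag{6}$$

Given a subspace $V\subseteq\mathbb R^n$ with orthogonal projection $\Pi$, we write $a_j^\perp:=a_j-\Pi a_j$ and denote its $i$th entry by $a^\perp_{ji}$.

### 4.2. Three Lemmas

In this subsection the examples are fixed and $\sigma$ is uniform. The first lemma is a compression argument. If the vectors $a_j$ are close to a subspace of small dimension, many positions can be held out.

**Lemma 2 (Hold-out).** *Let $\dim V\le r$ with $1\le r\le n$. Let $0<\Delta\le D$, $\mu\in(0,1]$ and $\tau\in\mathbb R$, and put*

$$U:=\{j:\|a_j^\perp\|\le D,\ |a^\perp_{jj}|\le\Delta/4\}.$$

*Let $E$ be the event that $F_j(\sigma)\ge\tau+\Delta$ whenever $\sigma_j=+1$, and that $F_j(\sigma)\le\tau$ for at least $\mu n$ indices $j\in U$. Then*

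$$\mathbf P(E)\le\Big(\frac{en}r\Big)^r\exp\Big(-\frac{\mu^3n\Delta^2}{2^{10}D^2}\Big).$$

*Proof.* Let $H\subseteq[n]$ contain each index independently with probability $p:=\mu\Delta^2/(128D^2)$, independently of $\sigma$. Put

$$\hat F_j:=o_j+\langle a_j,\Pi\sigma\rangle+\frac1{1-p}\sum_{i\notin H}a^\perp_{ji}\sigma_i,$$

$$T:=\{j\in H\cap U:\hat F_j<\tau+\Delta/2\},\qquad S:=-\sum_{j\in T}\sigma_j.$$

Fix $\sigma\in E$ and $j\in U$. Conditionally on $j\in H$, the difference $\hat F_j-F_j$ has mean $-a^\perp_{jj}\sigma_j$ and variance at most $2pD^2$. By Chebyshev's inequality, its absolute value is at least $\Delta/2$ with conditional probability at most $32pD^2/\Delta^2=\mu/4$.

An index $j\in U$ with $F_j\le\tau$ has $\sigma_j=-1$, so it contributes at least $3p/4$ to $\mathbf E_HS$. An index with $\sigma_j=+1$ contributes at least $-p\mu/4$. All other contributions are non-negative. Thus $\mathbf E_HS\ge p\mu n/2$. With $\lambda:=\mu/2$, Jensen's inequality gives

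$$\mathbf E_H\exp\big(\lambda S-\lambda^2|H|/2\big)\ge\exp(p\mu^2n/8)\qquad\text{for all }\sigma\in E. \tag{7}$$

Now fix $H$ and $(\sigma_i)_{i\notin H}$ instead. Each $\hat F_j$ is then a fixed affine function of $\Pi\sigma\in V$. By Theorem 7 in Appendix A, $T$ belongs to a fixed family of at most $(en/r)^r$ subsets of $H$. Every member $T'$ of this family satisfies $\mathbf E\exp(-\lambda\sum_{j\in T'}\sigma_j)\le\exp(\lambda^2|H|/2)$. Summing over the family and averaging yields

$$\mathbf E_{\sigma,H}\exp\big(\lambda S-\lambda^2|H|/2\big)\le(en/r)^r.$$

Comparison with (7) proves the lemma. □

The second lemma shows that the condition on $a^\perp_{jj}$ excludes few indices when the dimension is below a multiple of $\gamma^2$. It uses the familiar fact that a matrix with a large diagonal has large rank (see Alon, 2009).

**Lemma 3 (Few large diagonal entries).** *If $\gamma\ge8$ and $\dim V\le\gamma^2/256$, then at most $D^2$ indices satisfy both $\|a_j^\perp\|\le D$ and $|a^\perp_{jj}|>\gamma/4$.*

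*Proof.* Suppose there are $l\ge1$ such indices. Let $G$ be the $l\times l$ matrix on these indices with entries $(\Pi a_j)_i=a_{ji}-a^\perp_{ji}$. Its rank is at most $\gamma^2/256$. Its diagonal entries have absolute value at least $\gamma/4-1\ge\gamma/8$, and we make them positive by changing the signs of rows. Each row has squared norm at most $2l+2D^2$. The inequality $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\|G\|_F^2$ gives

$$\frac{l^2\gamma^2}{64}\le\frac{\gamma^2}{256}\,l\,(2l+2D^2),$$

that is, $l\le D^2$. □

The third lemma supplies the logarithm. Its proof combines a Fourier estimate with the Brascamp–Lieb inequality, as Ball (1989) and Rudelson and Vershynin (2015) did for continuous distributions.

**Lemma 4 (Small balls).** *Let $v_1,\dots,v_n\in\mathbb R^s$ satisfy $\sum_iv_iv_i^\top=I$ and $\|v_i\|\le\eta$ for all $i$. Then for all $w\in\mathbb R^s$ and $L>0$,*

$$\mathbf P\Big(\Big\|\sum_i\sigma_iv_i-w\Big\|\le L\eta\Big)\le e^{L^2/2}(2\eta)^s.$$

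*Proof.* Discard zero vectors and put $\omega_i:=\|v_i\|$, so that $\sum_i\omega_i^2=s$. Let $g$ be a standard Gaussian vector in $\mathbb R^s$. The indicator of $\|y\|\le L\eta$ is at most

$$e^{L^2/2}e^{-\|y\|^2/(2\eta^2)}=e^{L^2/2}\,\mathbf E_ge^{\mathrm i\langle g,y\rangle/\eta}.$$

Averaging over $\sigma$ and applying Theorem 8 in Appendix A bounds the probability by

$$e^{L^2/2}\,\mathbf E_g\prod_i\Big|\cos\frac{\langle g,v_i\rangle}\eta\Big|\le e^{L^2/2}\prod_i\Big(\mathbf E\Big|\cos\frac{\omega_ig_1}\eta\Big|^{1/\omega_i^2}\Big)^{\omega_i^2}.$$

The density of $\omega_ig_1/\eta$ is unimodal with maximum $\eta/(\omega_i\sqrt{2\pi})$. Its sum over any translate of $\pi\mathbb Z$ is at most this maximum plus $1/\pi$. Since $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$, each inner expectation is at most

$$\Big(\frac\eta{\omega_i\sqrt{2\pi}}+\frac1\pi\Big)\omega_i\sqrt{2\pi}\le2\eta.\qquad\square$$

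### 4.3. The Threshold

*Proof of Theorem 2.* We take $\rho_0$ large enough for all inequalities below, and set

$$\varepsilon:=\rho^{-1/64},\quad r:=\lfloor\gamma^2/256\rfloor,\quad W^2:=\gamma^2\rho^{1/4},\quad Q^2:=\gamma^2\rho^{1/2},\quad D^2:=\gamma^2\rho^{3/4}.$$

Note that $1\le r\le n$ and $r\ge\gamma^2/512$. Call $\sigma$ *bad* if it satisfies (6) and $F_j(\sigma)\le0$ for at least $\varepsilon n$ indices.

The training sample, the ghost sample and $\sigma$ are independent. Condition on a training sample in the event of the theorem. Independently for each $j$, with probability at least $2\varepsilon$ we have $\sigma_j=-1$ and the ghost example $z_j^+$ is misclassified. As $\varepsilon n\ge4$, Chebyshev's inequality shows that $\sigma$ is bad with conditional probability at least $1/2$. It thus suffices to fix all examples, bound the probability that $\sigma$ is bad, and double the result.

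Let $J(\sigma):=\{j:-W<F_j(\sigma)\le0\}$. We divide the bad vectors into three cases.

*Case 1: at least $\varepsilon n/2$ indices have $F_j(\sigma)\le-W$.* Apply Lemma 2 with $V=\{0\}$, $\tau=-W$, $\Delta=W$, $\mu=\varepsilon/2$, and $\sqrt n$ in place of $D$. Then $U=[n]$, and this case has probability at most

$$(en/r)^r\exp\big(-2^{-13}\gamma^2\rho^{13/64}\big). \tag{8}$$

*Case 2: for some $V$ spanned by fewer than $r$ of the vectors $a_j$, at least $\varepsilon n/4$ indices in $J(\sigma)$ have $\|a_j^\perp\|\le D$.* There are at most $(en/r)^r$ such subspaces. For each of them, Lemma 3 shows that at most $D^2=n\rho^{-1/4}\le\varepsilon n/8$ of these indices have $|a^\perp_{jj}|>\gamma/4$. Lemma 2 with $\tau=0$, $\Delta=\gamma$ and $\mu=\varepsilon/8$ bounds the probability of this case by

$$(en/r)^{2r}\exp\big(-2^{-19}\gamma^2\rho^{13/64}\big). \tag{9}$$

Since $en/r\le512e\rho$ and $r\le\gamma^2$, the sum of (8) and (9) is at most $\rho^{-r}$.

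*Case 3: neither of the above.* Call a sequence $(j_1,\dots,j_r)$ *free* if each $a_{j_l}$ has distance greater than $D$ from the span of its predecessors. This property does not depend on $\sigma$. In the present case $|J(\sigma)|\ge\varepsilon n/2$, and a free sequence can be built within $J(\sigma)$ with at least $\varepsilon n/4$ choices at each step. So $J(\sigma)$ contains at least $(\varepsilon n/4)^r$ free sequences.

We bound the probability that a fixed free sequence lies in $J(\sigma)$. Let $M$ be the $r\times n$ matrix with rows $a_{j_l}$, and let $o$ be the vector of offsets $o_{j_l}$. Then $\det(MM^\top)\ge D^{2r}$ and $\operatorname{tr}(MM^\top)\le rn$. Let $s$ be the number of singular values of $M$ that are at least $Q$. We have $s\ge1$ because $D>Q$. By the inequality of arithmetic and geometric means,

$$D^{2r}\le(rn/s)^sQ^{2(r-s)}\le e^rn^sQ^{2(r-s)}.$$

This says $\rho^{r/4}\le e^r\rho^{s/2}$, and hence $s\ge r/4$.

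Let $N$ be the $s\times r$ matrix whose rows are the corresponding left singular vectors, each divided by its singular value. Its operator norm is at most $1/Q$, and $NM$ has orthonormal rows. The columns $v_i$ of $NM$ therefore satisfy

$$\sum_iv_iv_i^\top=I,\qquad\|v_i\|\le\sqrt r/Q\le\eta:=W/Q=\rho^{-1/8}.$$

If the sequence lies in $J(\sigma)$, then $\|M\sigma+o\|\le W\sqrt r$, and so $\|\sum_i\sigma_iv_i+No\|\le\eta\sqrt r$. By Lemma 4 this has probability at most

$$e^{r/2}(2\eta)^{r/4}\le(2\rho^{-1/32})^r.$$

There are at most $n^r$ free sequences. By Markov's inequality, Case 3 has probability at most

$$(4/\varepsilon)^r(2\rho^{-1/32})^r=(8\rho^{-1/64})^r.$$

Adding the cases and doubling gives $2\rho^{-r}+2(8\rho^{-1/64})^r\le\rho^{-r/128}\le\rho^{-c\gamma^2}$. □

Together, Theorems 1 and 2 locate the breakdown.

**Corollary 1 (Breakdown point).** *Fix $a\in(0,1/2)$ and let $\gamma=m^a$. There are constants $0<c_a<C_a$ such that the following statements hold for all sufficiently large $m$.*

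1. *For any kernel, any $\mathbf P_{\mathsf Z}$, any prior on a countable subset of $[-1,1]^m$ and any $\delta\in(0,1)$, with probability at least $1-\delta$ every $\boldsymbol\alpha$ with margin at least $\gamma$ and $\kappa(\boldsymbol\alpha)\le c_a\gamma^2\log m$ has prediction error at most $4m^{-(1-2a)/64}$.*
2. *For $\delta=1/2$ and some symmetric kernel, measure and prior on $[-1,1]^m$, with probability at least $4/5$ some $\boldsymbol\alpha$ with margin at least $\gamma$ and $\kappa(\boldsymbol\alpha)\le C_a\gamma^2\log m$ has prediction error at least $1-m^{-2}$.*

*Proof.* For part 1 take $c_a:=c(1-2a)$. By Theorem 2 with $d=0$, each $\boldsymbol\alpha$ with $\kappa(\boldsymbol\alpha)\le c_a\gamma^2\log m$ violates the claim with probability at most $e^{-\kappa(\boldsymbol\alpha)}=\delta\mathbf P_{\mathsf A}(\boldsymbol\alpha)$. Sum over $\boldsymbol\alpha$.

For part 2 use the uniform prior on the set $A$ of Theorem 1. Here $\ell=\lceil3/(2a)\rceil$ does not depend on $m$. □

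## 5. Short Descriptions and Positive Semidefinite Kernels

### 5.1. Short Descriptions

A little further below the threshold, the rate in (1) holds with only the large coefficients counted as non-zero. The proof combines the sampling argument of Schapire et al. (1998) with a moment calculation of the kind used by Campi and Garatti (2008).

**Theorem 3 (Fast rate).** *Let $n:=m-d\ge1$ and $\gamma>0$. For any kernel, any $\mathbf P_{\mathsf Z}$, any prior on a countable subset of $\mathcal B_d$ and any $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. Every $\boldsymbol\alpha$ with margin at least $\gamma$ and*

$$r:=\lceil\kappa(\boldsymbol\alpha)+\log n\rceil\le\frac{\gamma^2}{32\log^2(3n)}$$

*has prediction error at most $e^2r/n$.*

*Proof.* Fix $\boldsymbol\alpha$ satisfying the condition on $r$. We may assume $r\le n$. Use the construction of Section 4.1. For $T\subseteq[n]$ of size $r$, let $\sigma^T$ equal $-1$ exactly on $T$. Call $T$ *separated* if $F_j(\sigma^T)\le0$ for $j\in T$ and $F_j(\sigma^T)\ge\gamma$ for $j\notin T$. The examples $z_j^+$ with $j\in T$ are independent of the selected training sample. Hence each $T$ is separated with probability at least

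$$\Psi:=\mathbf E\big[R(\boldsymbol\alpha,\boldsymbol z)^r\,\mathbb I_{\operatorname{mar}(\boldsymbol\alpha,\boldsymbol z)\ge\gamma}\big].$$

Now fix the examples and a separated $T$. By (5), $F_j(\sigma^T)=F_j(1,\dots,1)-2\sum_{i\in T}a_{ji}$. Draw $u:=\lceil32r^2\log(3n)/\gamma^2\rceil$ independent uniform indices from $T$, and replace the sum by $r$ times the average over these indices. By Hoeffding's inequality, the resulting estimate of $F_j(\sigma^T)$ is off by $\gamma/2$ or more with probability at most $2\exp(-u\gamma^2/(32r^2))<1/n$.

Some sequence of $u$ indices therefore gives accurate estimates for all $j$. It determines $T$ as the set of indices whose estimate is below $\gamma/2$. So there are at most $n^u\le ne^r$ separated sets, and

$$\Psi\le ne^r\Big/\binom nr\le n(er/n)^r.$$

By Markov's inequality, $\boldsymbol\alpha$ violates the claim with probability at most $ne^{-r}\le\delta\mathbf P_{\mathsf A}(\boldsymbol\alpha)$. Sum over $\boldsymbol\alpha$. □

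**Example 1 (Margin $m^{1/4}$).** Let $d=0$ and $\gamma=m^{1/4}$. Up to a description length of order $\sqrt m/\log^2m$, the prediction error is $O((\kappa+\log m)/m)$, which is $o(m^{-1/2})$. At a description length of order $\sqrt m\log m$, it can be $1-m^{-2}$.

### 5.2. Positive Semidefinite Kernels

An eigenvalue argument in the spirit of Schölkopf et al. (1999) shows that, for large $\gamma$, the kernel in Theorem 1 must be indefinite.

**Theorem 4 (No breakdown for positive semidefinite kernels).** *There is an absolute constant $C'$ with the following property. Let $k$ be symmetric and positive semidefinite with $|k|\le1$, and let $\gamma\ge3$. For any $\mathbf P_{\mathsf Z}$ and $\delta\in(0,1)$, with probability at least $1-\delta$ every $\boldsymbol\alpha\in[-1,1]^m$ with margin at least $\gamma$ satisfies*

$$R(\boldsymbol\alpha,\boldsymbol z)\le C'\Big(\frac{\log\gamma}{\gamma^{2/3}}+\frac{\log(2/\delta)}m\Big).$$

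*Proof.* Let $\varepsilon$ be the right side, with $C'$ large enough that $\varepsilon m\ge8$. If some $\boldsymbol\alpha$ violates the claim, then with probability at least $1/2$ it errs on at least $\varepsilon m/2$ of $m$ ghost examples. Fix the $m$ pairs of examples, and choose the training member of each pair at random.

Let $K$ be the Gram matrix of the $2m$ inputs, and put $\lambda:=\gamma^{2/3}\ge2$ and $r:=2m/\lambda$. Since $\operatorname{tr}K\le2m$, the eigenvectors with eigenvalue above $\lambda$ span a space of dimension at most $r$. Let $\Pi$ project onto it. The vector $f$ of values of the expansion at the $2m$ inputs is $K$ times a vector of norm at most $\sqrt m$. Thus $\|f-\Pi f\|^2\le\lambda^2m$, and $f$ differs from $\Pi f$ by $\gamma/2$ or more in at most $4\lambda^2m/\gamma^2=2r$ positions.

Consequently the set $\{j:y_j(\Pi f)_j<\gamma/2\}$ contains at most $2r$ training positions and at least $\varepsilon m/2-2r$ ghost positions. Delete its training positions. By Theorem 7, the result belongs to a fixed family of at most $(e\lambda)^r(e\lambda/2)^{2r}$ sets. A fixed set $T$ consists only of ghost positions with probability at most $2^{-|T|}$. The failure probability is therefore at most $2(e\lambda)^{3r}2^{2r-\varepsilon m/2}$, which is at most $\delta$ for large $C'$. □

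## 6. Conclusions

For arbitrary bounded kernels, a margin can replace sparsity only up to a limited description length. With coefficients bounded by one and margin $\gamma=m^a$, $0<a<1/2$, the limit is of order $\gamma^2\log m$. This lies well above the order $\gamma$ reached by uniform stability and well below the order $m$ familiar from fixed hypothesis spaces. Beyond it, a coefficient vector can impose enough linear relations on the sample for the expansion to recognize its own training inputs.

The results concern orders of growth, and the constants in Theorems 1 and 2 are large. Outside the polynomial range of margins the two theorems differ by a factor of order $\ell^2\log m/\log(m/\gamma^2)$, and we do not know which is closer to the truth. We have also not determined the exact worst-case prediction error for description lengths between $\gamma^2/\log^2m$ and $\gamma^2\log m$.

## Appendix

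## A. Basic Results

**Theorem 5 (Weil's bound; Lidl and Niederreiter, 1997, Theorem 5.38).** *If $q$ is a power of two and $p\in\mathbb F_q[u]$ has odd degree $j$, then*

$$\Big|\sum_{u\in\mathbb F_q}(-1)^{\operatorname{Tr}p(u)}\Big|\le(j-1)\sqrt q.$$

**Theorem 6 (Symmetrization and contraction; see Ledoux and Talagrand, 1991).** *Let $u_1,\dots,u_B$ be independent integrable random vectors, and let $\xi_1,\dots,\xi_B$ be uniform signs independent of them and of each other. Then*

$$\mathbf E\sup_{\|\theta\|\le1}\sum_b\big(\mathbf E|\langle u_b,\theta\rangle|-|\langle u_b,\theta\rangle|\big)\le2\,\mathbf E\Big\|\sum_b\xi_bu_b\Big\|.$$

**Theorem 7 (Counting threshold sets; Sauer, 1972; Wenocur and Dudley, 1981).** *Let $g_1,\dots,g_n$ be affine functions on a real vector space of dimension at most $r$, where $0<r\le n$. As $v$ varies, the number of sets $\{j:g_j(v)<0\}$ is at most*

$$\sum_{0\le i\le r}\binom ni\le(en/r)^r.$$

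**Theorem 8 (Geometric Brascamp–Lieb inequality; Ball, 1989).** *Let unit vectors $u_i\in\mathbb R^s$ and weights $c_i>0$ satisfy $\sum_ic_iu_iu_i^\top=I$. For a standard Gaussian vector $g$ and measurable $h_i:\mathbb R\to[0,\infty)$,*

$$\mathbf E\prod_ih_i(\langle g,u_i\rangle)^{c_i}\le\prod_i\big(\mathbf Eh_i(g_1)\big)^{c_i}.$$

This is the usual statement for Lebesgue measure, applied to $h_i$ times the Gaussian density.

## References

Alon, N.: 2009, 'Perturbed identity matrices have high rank: Proof and applications'. *Combinatorics, Probability and Computing* **18**, 3–15.

Alon, N., L. Babai, and A. Itai: 1986, 'A fast and simple randomized parallel algorithm for the maximal independent set problem'. *Journal of Algorithms* **7**, 567–583.

Balcan, M.-F., A. Blum, and N. Srebro: 2008, 'Improved guarantees for learning via similarity functions'. In: *Proceedings of COLT*.

Ball, K.: 1989, 'Volumes of sections of cubes and related problems'. In: *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, pp. 251–260.

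Bousquet, O. and A. Elisseeff: 2002, 'Stability and generalization'. *Journal of Machine Learning Research* **2**, 499–526.

Campi, M. C. and S. Garatti: 2008, 'The exact feasibility of randomized solutions of uncertain convex programs'. *SIAM Journal on Optimization* **19**, 1211–1230.

Devroye, L. and T. Wagner: 1979, 'Distribution-free performance bounds for potential function rules'. *IEEE Transactions on Information Theory* **25**, 601–604.

Dewasurendra, P.: 2026, 'The sharp tail of uniform stability'. arXiv:2608.24098.

Germain, P., A. Lacoste, F. Laviolette, M. Marchand, and S. Shanian: 2011, 'A PAC-Bayes sample-compression approach to kernel methods'. In: *Proceedings of ICML*.

Graepel, T., R. Herbrich, and J. Shawe-Taylor: 2005, 'PAC-Bayesian compression bounds on the prediction error of learning algorithms for classification'. *Machine Learning* **59**, 55–76.

Langford, J. and J. Shawe-Taylor: 2003, 'PAC-Bayes and margins'. In: *Advances in Neural Information Processing Systems 15*.

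Ledoux, M. and M. Talagrand: 1991, *Probability in Banach Spaces*. Springer.

Lidl, R. and H. Niederreiter: 1997, *Finite Fields*, 2nd edition. Cambridge University Press.

Littlestone, N. and M. Warmuth: 1986, 'Relating data compression and learnability'. Technical report, University of California Santa Cruz.

Lyubarskii, Y. and R. Vershynin: 2010, 'Uncertainty principles and vector quantization'. *IEEE Transactions on Information Theory* **56**, 3491–3501.

Nguyen-Cung, T. and B. T. Nguyen: 2026, 'Logarithmic-free moment and generalization bounds for uniformly stable algorithms'. arXiv:2608.09870.

Rudelson, M. and R. Vershynin: 2015, 'Small ball probabilities for linear images of high-dimensional distributions'. *International Mathematics Research Notices* **2015**, 9594–9617.

Sauer, N.: 1972, 'On the density of families of sets'. *Journal of Combinatorial Theory, Series A* **13**, 145–147.

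Schapire, R. E., Y. Freund, P. Bartlett, and W. S. Lee: 1998, 'Boosting the margin: A new explanation for the effectiveness of voting methods'. *Annals of Statistics* **26**, 1651–1686.

Schölkopf, B., J. Shawe-Taylor, A. J. Smola, and R. C. Williamson: 1999, 'Kernel-dependent support vector error bounds'. In: *Proceedings of ICANN*.

Wenocur, R. S. and R. M. Dudley: 1981, 'Some special Vapnik–Chervonenkis classes'. *Discrete Mathematics* **33**, 313–318.
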